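\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\1}{\boldsymbol 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\SNR}{\operatorname{SNR}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}

\title{Exact Recovery Far Below the Threshold:\\
A Parisi Constant in the Gaussian Weighted Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

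\begin{abstract}
We study how far the Maximal Leakage converse for exact recovery in the balanced Gaussian weighted stochastic block model can be sharpened. Let $S_n$ be the minimax probability of exact recovery on $n$ vertices, and put $b^2=2\SNR_n\log n$, so that the recovery threshold is $\SNR_n=1$. Let $D_n(b)$ be the probability that two independent maxima of $n/2$ standard Gaussians sum to less than $2b$. Whenever $n$ and $b$ both tend to infinity, at any relative speed, we prove that
\[
\log S_n=\log D_n(b)-(\kappa+o(1))\,nb\,\phi(b)^3+o(1).
\]
Here $\phi$ is the standard Gaussian density and $\kappa>0$ is a universal constant, given by a zero-temperature Parisi problem with a flat external field. The correction is of order $n^{1-3\SNR}\sqrt{\log n}$ at fixed $\SNR$. The theorem determines it, with its constant, for every $\SNR\in(0,1/3]$, and determines $S_n$ up to a factor $1+o(1)$ across a transition window at one third of the threshold. The converse uses replica symmetry breaking. The matching bound uses a local comparison of Gaussian channels, which isolates a Sherrington--Kirkpatrick model on a vanishing fraction of the vertices. We also obtain the leading correction to replica symmetry, at large argument, for the limiting Laplace transform of the Sherrington--Kirkpatrick ground-state energy.
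\end{abstract}

\section{Introduction}

Suppose that $n=2m$ vertices are divided into two hidden communities of equal size, and that each pair of vertices carries a Gaussian weight whose mean records whether they lie in the same community. We ask for the largest probability $S_n$ with which an estimator can be guaranteed to return the partition. Under zero--one loss, this number describes the minimax quantile at every confidence level: the $(1-\delta)$-quantile vanishes exactly when $1-\delta\le S_n$.

It is known that $S_n\to1$ when the signal-to-noise ratio $\SNR$ exceeds one and that $S_n\to0$ when it is less than one \cite{PK}. Esposito \cite{Esp} expressed $S_n$ through Maximal Leakage and bounded it on both sides, for finite $n$, by Gaussian extreme-value probabilities with additive remainders. In those bounds each vertex is summarised by one score, and recovery is decided by the worst score in each community.

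This paper determines what such a description misses far below the threshold. Given that recovery succeeds, some vertices are classified by a very narrow margin. When $\SNR\le1/3$ there are so many of them that their mutual interaction changes $S_n$ by an unbounded factor. They form a spin glass, and we compute its contribution to leading order.

\subsection{Contributions}

All asymptotic statements assume $n\to\infty$ and $b\to\infty$, where $b^2=2\SNR_n\log n$. This covers every fixed $\SNR>0$, and also allows $\SNR_n\to0$.
\begin{enumerate}
\item We prove a family of finite-sample converses for exact recovery, indexed by a step function (Proposition~\ref{prop:converse}). Its simplest member is an extreme-value bound with no remainder. For fixed $\SNR<1/3$, the other members improve the upper bound on $S_n$ in \cite[Theorem~4.2]{Esp} by a factor of at least $\exp\{cn^{1-3\SNR}\sqrt{\log n}\}$, with $c>0$ depending on $\SNR$.

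\item We show that the best leading constant $\kappa$ obtained from this family cannot be improved by any converse (Theorem~\ref{thm:main}). The main tool is a comparison between Gaussian channels that requires their signal distances to be ordered only for nearby labellings (Proposition~\ref{prop:local}).

\item We obtain the limiting crossover at $\SNR=1/3$ (Corollary~\ref{cor:third}), and a three-term expansion at large argument for the limiting logarithmic Laplace transform of the Sherrington--Kirkpatrick (SK) ground-state energy (Corollary~\ref{cor:sk}).
\end{enumerate}

\subsection{Related work}

\paragraph{Minimax quantiles and exact recovery.}
Minimax quantiles were developed in \cite{MVS}, and Maximal Leakage in \cite{IWK}. The closest work is \cite[Section~4.1]{Esp}, from which we take the problem, the leakage identity and the representation of vertex scores by independent Gaussians and one common term. Recovery thresholds for block models appear in \cite{ABH,MNS,JL,PK}. These results locate the transition of $S_n$ from zero to one, and do not give its relative asymptotics below the threshold. Splitting a planted bisection problem into frozen vertices and a residual problem is an established idea for sparse graphs \cite{CCKS}.

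\paragraph{Large deviations of spin glasses.}
Up to normalisation and the balance constraint, the exponential of Maximal Leakage in this model is an exponential moment of the SK ground-state energy. Talagrand \cite{Tal07} proved a Parisi formula for fractional moments of the partition function. Chen et al.\ \cite{CGKLM} obtained the zero-temperature version, extending the ground-state formula of \cite{AC}. For fixed $b$ this gives $\log S_n$ up to $o(n)$. When $b\to\infty$, the whole of $\log S_n$ is $o(n)$, and the term that we identify can be of order one. Parisi and Rizzo \cite{PR} predicted by the replica method that replica symmetry is broken at zero temperature for every $b$. Their stability line places the onset at a temperature of order $\phi(b)$, which is also the scale that appears here. We are not aware of an earlier determination of $\kappa$.

\paragraph{Gaussian comparison.}
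Monotonicity of the probability of correct decoding in the signal distances goes back to Slepian \cite{Sle}. Our converse is Guerra's bound \cite{Gue}, in the form given by Aizenman et al.\ \cite{ASS} with Ruelle's cascades \cite{Rue}, adapted to the balance constraint. The proof of the local comparison uses a first-moment count of locally stable states, in the tradition of \cite{BM}. The new step is to use a local comparison to exchange the graph for a channel made almost entirely of independent vertex observations, while keeping the interaction between the marginal vertices.

\section{Preliminaries}

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, $h=\phi/\Phi$, and $G$ for a standard Gaussian variable. The Hamming distance is $d$.

\subsection{The block model and Maximal Leakage}

Let $n=2m\ge4$, let $\Sigma=\{\sigma\in\{\pm1\}^n:\sum_i\sigma_i=0\}$, and put $M=|\Sigma|$. After centring and scaling by the known model parameters, the observations are
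\[
A_{ij}=\lambda\sigma_i\sigma_j+Z_{ij},\qquad i<j,
\]
where $\lambda>0$ and the $Z_{ij}$ are independent standard Gaussians. Define
\[
S_n=\sup_{\widehat\sigma}\min_{\sigma\in\Sigma}
\Prb_\sigma\bigl(\widehat\sigma(A)\in\{\sigma,-\sigma\}\bigr).
\]
Throughout,
\[
b=\lambda\sqrt n,\qquad \SNR_n=\frac{b^2}{2\log n},\qquad
p=\phi(b),\qquad N=np^2,\qquad \Delta_n=nbp^3=bpN .
\]
Maximum likelihood is an equaliser Bayes rule for a uniform partition $W$. Hence, as in \cite[Theorem~4.1]{Esp},
\begin{equation}\label{eq:leak}
S_n=\frac{\exp\{\mathcal L(W\to A)\}}{M/2}
=\frac2M\,\E\max_{\sigma\in\Sigma}
\exp\Bigl\{bH_n(\sigma)-\frac{b^2(n-1)}4\Bigr\},
\end{equation}
where $\mathcal L$ is Maximal Leakage and $H_n(\sigma)=n^{-1/2}\sum_{i<j}Z_{ij}\sigma_i\sigma_j$ is the SK Hamiltonian.

\begin{definition}[Decoupled experiment]\label{def:dec}
Fix $m'\in\{m-1,m\}$ labels equal to $+1$ and $m$ labels equal to $-1$. At amplitude $a$, observe $X_i=a\sigma_i+\xi_i$ with independent standard Gaussian noise. Let $\mu$ be the smallest observation with label $+1$, and let $\Gamma$ be the event that all observations with label $-1$ are below $\mu$. The \emph{margins} are $y_i=|X_i-\mu|$. We denote $\Prb(\Gamma)$ by $D_n(a)$ if $m'=m$ and by $D_n^-(a)$ if $m'=m-1$. Thus
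\[
D_n(a)=\Prb(U_m+V_m<2a),\qquad D_n^-(a)=\Prb(U_{m-1}+V_m<2a),
\]
where $U_k$ and $V_l$ are independent maxima of $k$ and $l$ independent standard Gaussians.
\end{definition}

\begin{definition}[Profiles]
A function $v$ on $\{0,\dots,n\}$ is a \emph{profile} if some centred Gaussian process $(\mathsf X_\sigma)$ on $\{\pm1\}^n$ satisfies $\E(\mathsf X_\sigma-\mathsf X_\tau)^2=4v(d(\sigma,\tau))$. We then put
\[
z_\sigma=\exp\{\mathsf X_\sigma-\tfrac12\Var\mathsf X_\sigma\},\qquad
S(v)=\frac1M\E\max_{\sigma\in\Sigma}z_\sigma .
\]
The profile is \emph{admissible} if $b^2-1\le v(1)\le b^2$ and
\[
-2\lambda^2\le v(k+1)-2v(k)+v(k-1)\le0\qquad(1\le k<n).
\]
\end{definition}

The $z_\sigma$ are the likelihood ratios of a Gaussian channel, and $S(v)$ is its probability of correct decoding. It depends only on $v$, by Lemma~\ref{lem:slepian}. Combining independent channels adds their profiles and multiplies their likelihood ratios. The decoupled experiment has profile $a^2k$, for which $S(v)=D_n(a)$. The graph has profile
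\[
v_{\rm G}(k)=\lambda^2k(n-k).
\]

\subsection{A Parisi problem with a flat field}

Let $\cG$ be the set of non-increasing step functions $\gamma:(0,\infty)\to[0,\infty)$ with finitely many steps and bounded support. Put $\Psi_\gamma(0,x)=|x|$. If $\gamma=c$ on $(s',s]$, put
\begin{equation}\label{eq:rec}
\Psi_\gamma(s,x)=\frac1c\log\E\exp\bigl\{c\,\Psi_\gamma(s',x+\sqrt{s-s'}\,G)\bigr\},
\end{equation}
read as a plain expectation when $c=0$. This function is even, convex and $1$-Lipschitz in $x$, and it solves
$\partial_s\Psi_\gamma=\frac12\{\partial_x^2\Psi_\gamma+\gamma(s)(\partial_x\Psi_\gamma)^2\}$.

\begin{definition}[The constant $\kappa$]
Set $\kappa=\sup_{\gamma\in\cG}\cP(\gamma)$, where
\[
\cP(\gamma)=\frac12\int_0^\infty\gamma(s)
\left\{\int_0^\infty\bigl(1-\partial_x\Psi_\gamma(s,x)^2\bigr)\dd x-s\right\}\dd s .
\]
\end{definition}

We also write
\[
e_\gamma(s,x)=\Psi_\gamma(s,x)-|x|-\frac12\int_0^s\gamma(t)\dd t .
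\]
In particular, $e_0(s,x)=\E|x+\sqrt sG|-|x|$ has Gaussian decay in $x$.

\begin{lemma}\label{lem:kappa}
For $\gamma\in\cG$ one has $0\le e_\gamma\le e_0$. If $\gamma$ vanishes on $(s,\infty)$, then
\begin{equation}\label{eq:P}
\cP(\gamma)=\frac s2-\int_0^\infty e_\gamma(s,x)\dd x-\frac12\int_0^\infty t\gamma(t)\dd t .
\end{equation}
Moreover, $3/(8\pi^2)\le\kappa\le2/(3\pi)$.
\end{lemma}

The one deep result that we quote is the Parisi formula with an i.i.d.\ external field; see \cite{Tal06} and \cite[Chapter~14]{Tal11}. Its usual form, displayed in \cite[Remark~2.2]{CGKLM}, becomes the following on putting $s=w(1-t)$ and $\gamma(s)=\beta\zeta([0,t])$.

\begin{theorem}[Parisi formula]\label{thm:parisi}
Fix $w,\beta>0$. Let $J_{ii'}$ be independent standard Gaussians, and let $f_i$ be i.i.d.\ sub-Gaussian variables independent of $J$. For $\eta\in\{\pm1\}^j$, put
$\mathcal H_j(\eta)=\sqrt{w/j}\sum_{i<i'}J_{ii'}\eta_i\eta_{i'}+\sum_if_i\eta_i$. Then
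\[
\lim_{j\to\infty}\frac1{\beta j}\E\log\sum_\eta e^{\beta\mathcal H_j(\eta)}
=\inf_\gamma\left\{\E\Psi^\beta_\gamma(w,f_1)-\frac12\int_0^w\Bigl(1-\frac sw\Bigr)\gamma(s)\dd s\right\}.
\]
The infimum is over $\gamma\in\cG$ bounded by $\beta$ and vanishing on $(w,\infty)$, and $\Psi^\beta_\gamma$ is defined by \eqref{eq:rec} from the initial condition $\beta^{-1}\log(2\cosh\beta x)$.
\end{theorem}

We have $\Psi^\beta_\gamma\ge\Psi_\gamma$ and $\max\mathcal H_j\ge\beta^{-1}\log\sum e^{\beta\mathcal H_j}-\beta^{-1}j\log2$. Letting $\beta\to\infty$ therefore gives
\begin{equation}\label{eq:gs}
\liminf_{j\to\infty}\frac1j\E\max_\eta\mathcal H_j(\eta)
\ge\inf_\gamma\left\{\E\Psi_\gamma(w,f_1)-\frac12\int_0^w\Bigl(1-\frac sw\Bigr)\gamma(s)\dd s\right\},
\end{equation}
where $\gamma$ now ranges over all members of $\cG$ that vanish on $(w,\infty)$.

\section{Main Results}

The proofs for this section, and that of Lemma~\ref{lem:kappa}, are in Appendix~\ref{app}.

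\begin{theorem}\label{thm:main}
Along every sequence of models with $n\to\infty$ and $b\to\infty$,
\[
\log S_n=\log D_n(b)-\kappa\Delta_n+o(1+\Delta_n).
\]
\end{theorem}

If $\Delta_n$ is bounded, the theorem gives $S_n$ up to a factor $1+o(1)$. If $\Delta_n\to\infty$, it gives the leading term of $\log(D_n(b)/S_n)$, but not $S_n$ up to a constant factor.

\begin{remark}[Origin of the scale]
The following heuristic is not used in the proofs. Margins have density about $p$ near zero, so about $np\varepsilon$ vertices have margin below $\varepsilon$. The edges among them produce fields of size $\sqrt{p\varepsilon}$, which compete with the margins when $\varepsilon\asymp p$. Thus about $N=np^2$ vertices interact strongly. Each contributes an amount of order $bp$ to the log-likelihood, for a total of order $\Delta_n$.
\end{remark}

The upper bound on $S_n$ comes from the following non-asymptotic statement.

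\begin{proposition}[Converse]\label{prop:converse}
For every even $n\ge4$ and every $b>0$, one has $S_n\le D_n^-(b)$. More generally, let $\gamma\in\cG$ exceed $bp$ on $(0,s_0]$ and vanish on $(s_0,\infty)$, where $0<p^2s_0<1$. Put $a=b\sqrt{1-p^2s_0}$. Then
\begin{equation}\label{eq:converse}
S_n\le D_n^-(a)\exp\left\{\frac{\Delta_n}2\int_0^\infty s\gamma(s)\dd s\right\}
\E\left[\exp\Bigl\{bp\sum_ie_\gamma\Bigl(s_0,\frac{ay_i}{bp}\Bigr)\Bigr\}\,\middle|\,\Gamma\right],
\end{equation}
where the expectation refers to the decoupled experiment with amplitude $a$ and $m'=m-1$. Consequently, the zero--one minimax $(1-\delta)$-quantile equals one whenever $1-\delta$ exceeds either bound.
\end{proposition}

The obstacle to a matching lower bound is that the same edges both decide which vertices are marginal and couple those vertices. The next result lets us change the channel so as to separate these two roles.

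\begin{proposition}[Local comparison]\label{prop:local}
There is a universal constant $C_0$ with the following property. Suppose that $n,b\to\infty$ with $b^2\le10\log n$, and put $K=N+\log n$ and $k_0=C_0K$. For all large $n$, every admissible profile $v$ with
\[
v(k)\le v_{\rm G}(k)\qquad\text{for }k\le2k_0
\]
satisfies $S_n\ge S(v)-e^{-K}\Phi(b)^n$.
\end{proposition}

\begin{remark}
We apply this to
\[
v(k)=a^2k+\frac{\lambda^2\ell^2}2\bigl(1-e^{-2k/\ell}\bigr),
\]
with $\ell$ a large multiple of $N$ and $a^2$ slightly below $\lambda^2(n-\ell)$. The first term carries all but an $O(p^2)$ fraction of the signal, and it identifies the marginal vertices. The second term is an independent channel that reproduces the curvature $-\lambda^2k^2$ of the graph at distances $k\ll\ell$. This $v$ exceeds $v_{\rm G}$ for $k\gg\ell$, so the classical comparison would not apply.
\end{remark}

\section{Applications}

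\subsection{The transition at one third of the threshold}

\begin{corollary}\label{cor:third}
Put $B_n=\sqrt{\pi np/(2b)}\;\Phi(b)^n$.
\begin{enumerate}
\item If $\SNR_n=\theta\in(0,1/3]$ is fixed, then
\[
\log\frac{B_n}{S_n}\sim\frac{\kappa\sqrt{2\theta}}{(2\pi)^{3/2}}\;n^{1-3\theta}\sqrt{\log n}.
\]
\item If $\displaystyle\SNR_n=\frac13+\frac{\log\log n}{6\log n}+\frac{x+o(1)}{\log n}$ with $x\in\mathbb R$ fixed, then
\[
\frac{S_n}{B_n}\longrightarrow\exp\left\{-\frac{\kappa\,e^{-3x}}{\sqrt{12\pi^3}}\right\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $D_n(b)\sim B_n$ by Lemma~\ref{lem:margins}. Substitute
$\Delta_n=(2\pi)^{-3/2}n^{1-3\SNR_n}\sqrt{2\SNR_n\log n}$ in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
For every choice of its tuning parameter, the upper bound on $S_n$ in \cite[Theorem~4.2]{Esp} is at least
\[
\Prb\Bigl(U_m+V_m-\frac{2G}{\sqrt{n-2}}<\frac{2(n-1)\lambda}{\sqrt{n-2}}\Bigr)\ge\frac12D_n(b),
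\]
with $G$ independent of the maxima. To see the inequality, restrict to $G\ge0$ and use $(n-1)^2\ge n(n-2)$. When $b\to\infty$ and $\Delta_n\to\infty$, that bound therefore exceeds $S_n$ by a factor of at least $e^{(\kappa-o(1))\Delta_n}$.
\end{remark}

\subsection{Exponential moments of the SK ground state}

For fixed $b>0$, the limit
\[
\Lambda(b)=\lim_{n\to\infty}\frac1n\log\E\exp\Bigl\{b\max_{\sigma\in\{\pm1\}^n}H_n(\sigma)\Bigr\}
\]
exists \cite{CGKLM}. Its replica-symmetric approximation is $b^2/4+\log(2\Phi(b))$.

\begin{corollary}\label{cor:sk}
As $b\to\infty$,
\[
\Lambda(b)=\frac{b^2}4+\log(2\Phi(b))-(\kappa+o(1))\,b\,\phi(b)^3 .
\]
\end{corollary}

\begin{proof}
The law of $Z$ is invariant under $Z_{ij}\mapsto\tau_i\tau_jZ_{ij}$ for $\tau\in\{\pm1\}^n$. So the maximising pair $\pm\sigma$ of $H_n$ is uniform on the cube and independent of the maximum. Restricting the maximum to $\Sigma$ thus multiplies its exponential moment by a factor between $M2^{-n}\ge1/(n+1)$ and one. By \eqref{eq:leak}, $n^{-1}\log S_n\to\Lambda(b)-b^2/4-\log2$ for fixed $b$. By Lemma~\ref{lem:D}, $n^{-1}\log D_n(b)\to\log\Phi(b)$.

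Given a sequence $b\to\infty$, choose $n=n(b)$ so large that both limits are attained within $o(bp^3)$ and $\Delta_n\to\infty$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

When $b\to\infty$, the extreme-value converse $S_n\le D_n^-(b)$ can be improved by a factor $\exp\{-\kappa\Delta_n+o(1+\Delta_n)\}$ and by no more. The gain becomes visible at one third of the recovery threshold, and it is governed by the ground state of a spin glass on the marginal vertices.

Three questions are left open. We have only bounds on the numerical value of $\kappa$. Determining $S_n$ up to a factor $1+o(1)$ at a fixed $\SNR\le1/3$ would require control of finite-size corrections in the spin glass. Finally, our lower bound concerns maximum likelihood, and we do not know whether a polynomial-time estimator attains the constant $\kappa$.

\appendix
\section{Proofs}\label{app}

\subsection{Elementary estimates}

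\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
The recursion \eqref{eq:rec} is monotone and sends the initial conditions $\pm x$ to $\pm x+\frac12\int_0^s\gamma$. Hence $e_\gamma\ge0$. For a $1$-Lipschitz $f$, Gaussian concentration gives
\[
c^{-1}\log\E e^{cf(x+\sqrt tG)}\le\E f(x+\sqrt tG)+ct/2 .
\]
Applying this at each step yields $e_\gamma\le e_0$.

Put $u=\partial_x\Psi_\gamma$ and $g(s)=\int_0^\infty(1-u(s,x)^2)\dd x$. For $s>0$ we have $u(s,0)=0$, $u(s,\infty)=1$ and $\partial_se_\gamma=\frac12\partial_xu-\frac\gamma2(1-u^2)$. Integration gives
\begin{equation}\label{eq:inte}
\int_0^\infty e_\gamma(s,x)\dd x=\frac s2-\frac12\int_0^s\gamma(t)g(t)\dd t,
\end{equation}
which proves \eqref{eq:P}.

For $\gamma=c\1_{(0,1/c]}$, the inequality $e^{c|y|}\le2\cosh cy$ gives $e_\gamma(1/c,x)\le c^{-1}\log(1+e^{-2c|x|})$. By \eqref{eq:P}, $\cP(\gamma)\ge1/(4c)-\pi^2/(24c^2)$. This equals $3/(8\pi^2)$ at $c=\pi^2/3$.

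For general $\gamma$ and $x>0$, we have $\partial_su=\frac12\partial_x^2u+\gamma u\,\partial_xu\ge\frac12\partial_x^2u$. The maximum principle on the half-line gives $u(s,x)\ge2\Phi(x/\sqrt s)-1$, whence $g(s)\le2\sqrt{s/\pi}$. Also $\int_0^s\gamma g\le s$ for all $s$, by \eqref{eq:inte}. The weight $(1-\sqrt{\pi s}/2)_+$ is non-increasing, so
\[
\cP(\gamma)\le\frac12\int_0^\infty\gamma g\,\Bigl(1-\frac{\sqrt{\pi s}}2\Bigr)_+\dd s
\le\frac12\int_0^\infty\Bigl(1-\frac{\sqrt{\pi s}}2\Bigr)_+\dd s=\frac2{3\pi}.\qedhere
\]
\end{proof}

The next lemma is the weighted form of Slepian's comparison.

\begin{lemma}\label{lem:slepian}
Let $\mathsf X,\mathsf X'$ be centred Gaussian processes on a countable set, with $\E(\mathsf X_i-\mathsf X_j)^2\le\E(\mathsf X'_i-\mathsf X'_j)^2$ for all $i,j$. For any weights $c_i>0$,
\[
\E\sup_ic_ie^{\mathsf X_i-\frac12\Var\mathsf X_i}\le\E\sup_ic_ie^{\mathsf X'_i-\frac12\Var\mathsf X'_i}.
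\]
\end{lemma}

\begin{proof}
By monotone convergence, assume that the set is finite. Take the processes independent, let $\mathsf X(t)=\sqrt{1-t}\,\mathsf X+\sqrt t\,\mathsf X'$ have covariance $C(t)$, and put $L_i=\log c_i+\mathsf X_i(t)-\frac12C_{ii}(t)$. For $\alpha>1$, let $f=(\sum_ie^{\alpha L_i})^{1/\alpha}$ and $\pi_i=e^{\alpha L_i}/f^\alpha$. Then $\partial_if=f\pi_i$ and $\partial_{ij}f=f\{\alpha\pi_i\1_{i=j}-(\alpha-1)\pi_i\pi_j\}$. Gaussian integration by parts gives
\[
\frac{\mathrm d}{\mathrm dt}\E f=\frac{\alpha-1}4\sum_{i,j}(\dot C_{ii}+\dot C_{jj}-2\dot C_{ij})\,\E[f\pi_i\pi_j]\ge0 .
\]
Let $\alpha\to\infty$, using dominated convergence.
\end{proof}

\begin{lemma}\label{lem:D}
The function $\log D_n$ is concave on $\mathbb R$, and $0\le(\log D_n)'\le nh$. For $a\ge0$,
\[
\Phi(a)^n\le D_n(a)\le2n\Phi(a)^n,\qquad D_n(a)\le D_n^-(a)\le D_n(a)\Phi(a)^{-2}.
\]
\end{lemma}

\begin{proof}
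The density of $U_m$ is log-concave, and therefore so is the distribution function of $U_m+V_m$. With $R(u)=\{\Phi(u)\Phi(2a-u)\}^m$,
\begin{equation}\label{eq:Dint}
D_n(a)=m\int h(u)R(u)\dd u,\qquad D_n'(a)=2m^2\int h(u)h(2a-u)R(u)\dd u .
\end{equation}
Since $(\log h)''(x)=-\Var(G\mid G<x)<0$, we have
\[
h(u)h(2a-u)\le h(a)\sqrt{h(u)h(2a-u)}\le\tfrac12h(a)\{h(u)+h(2a-u)\}.
\]
The symmetry of $R$ about $a$ gives $D_n'\le nhD_n$.

The event $\{U_m<a,V_m<a\}$ gives $D_n(a)\ge\Phi(a)^n$. Log-concavity of $\Phi$ gives $hR\le\phi\,\Phi(a)^{n-2}$, so $D_n(a)\le m\Phi(a)^{n-2}\le2n\Phi(a)^n$. Finally, $D_n\le D_n^-$ is clear, and Jensen's inequality gives
\[
D_n^-(a)=\E\Phi(2a-V_m)^{m-1}\le D_n(a)^{1-1/m}\le D_n(a)\Phi(a)^{-2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:margins}
Suppose that $n,b\to\infty$ and $np\ge\sqrt n$. The following hold uniformly over $|a-b|\le b^{-2}$ and $m'\in\{m-1,m\}$.
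\begin{enumerate}
\item[(i)] $(\log D_n)'(a)\sim np$, and $D_n(b)\sim\sqrt{\pi np/(2b)}\,\Phi(b)^n$.
\item[(ii)] For a universal $c>0$ and all large $n$,
\[
\Prb(|\mu|>b^{-2}\mid\Gamma)\le e^{-cnp/b^3},\qquad\Prb(|\mu|>a\mid\Gamma)\le e^{-n/5}.
\]
\item[(iii)] Given $\Gamma$, $\mu$ and the vertex attaining $\mu$, the other margins are independent. If $|\mu|\le a$, their densities are at most one. If $|\mu|\le b^{-2}$, their densities are at most $(1+o(1))pe^{2by}$ at $y>0$, and equal $(1+o(1))p$ uniformly on $(0,wp]$ for each fixed $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assumptions imply $b^2\le\log n$. Uniformly for $|x-b|\le2b^{-2}$,
\begin{equation}\label{eq:hasym}
h(x)\sim p,\qquad-(\log\Phi)''(x)=h(x)(x+h(x))\sim bp .
\end{equation}
Under the conditioning in (iii), the margins are independent $\mathcal N(a_i,1)$ variables conditioned to be positive, where $a_i=a-\sigma_i\mu$. Their densities are $\phi(y-a_i)/\Phi(a_i)=h(a_i)e^{a_iy-y^2/2}$. This proves (iii).

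On $\Gamma$, the variable $\mu$ has sub-probability density $m'\phi(a-\mu)\Phi(a-\mu)^{m'-1}\Phi(a+\mu)^m$. The product $\Phi(a-t)\Phi(a+t)$ decreases in $t\ge0$, and $\Prb(\Gamma)\ge\Phi(a)^n$. Thus, for large $n$,
\[
\Prb(|\mu|>t\mid\Gamma)\le n\left\{\frac{\Phi(a-t)\Phi(a+t)}{\Phi(a)^2}\right\}^{m-2}.
\]
The expression in braces is $\exp\{-(1+o(1))p/b^3\}$ at $t=b^{-2}$, and it is at most $0.6$ at $t=a$. This proves (ii).

By Lemma~\ref{lem:D}, for $t=b^{-2}$,
\[
nh(a)\ge(\log D_n)'(a)\ge\frac{\log D_n(a+t)-\log D_n(a)}t\ge nh(a+t)-\frac{\log(2n)}t .
\]
Both ends are $(1+o(1))np$. Finally, by (ii) the first integral in \eqref{eq:Dint}, at $a=b$, may be restricted to $|u-b|\le b^{-2}$ with relative error $o(1)$. By \eqref{eq:hasym} and the Gaussian integral, the restricted expression is $(1+o(1))mp\,\Phi(b)^n\sqrt{2\pi/(nbp)}$.
\end{proof}

\subsection{The converse}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
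Since $H_n$ is even, the maximum in \eqref{eq:leak} may be taken over $\Sigma_1=\{\sigma\in\Sigma:\sigma_1=1\}$, which has $M/2$ elements. As $v_{\rm G}(k)\le b^2k$, Lemma~\ref{lem:slepian} gives $S_n\le D_n^-(b)$.

For the general bound, write $\gamma=\gamma_l$ on $(s_l,s_{l-1}]$ for $1\le l\le R$, where $s_R=0$ and $\gamma_1<\dots<\gamma_R$. Put $\nu_l=\gamma_l/p>b$ and $q_l=1-p^2s_l$. Take a rooted tree of depth $R$ in which every internal node has countably many children. Independently at each node of depth $l-1$, label its children by the points of a Poisson process of intensity $\nu_le^{-\nu_lt}\dd t$. Let $t_\omega$ be the sum of the labels on the path to the leaf $\omega$.

Also attach independent centred Gaussian marks to the non-root nodes. A node of depth $l$ receives $n$ marks of variance $q_l-q_{l-1}$ and one of variance $n(q_l^2-q_{l-1}^2)/2$. Their sums along the path to $\omega$ are denoted by $\varepsilon_1(\omega),\dots,\varepsilon_n(\omega)$ and $Y(\omega)$.

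For a Lipschitz function $f$ of the marks on a path, set $f_R=f$ and $f_{l-1}=\nu_l^{-1}\log\E_le^{\nu_lf_l}$, where $\E_l$ integrates the marks at depth $l$. Then
\begin{equation}\label{eq:cascade}
\E\exp\Bigl\{b\sup_\omega(t_\omega+f(\omega))\Bigr\}=c_*e^{bf_0},
\end{equation}
where $c_*\in(0,\infty)$ does not depend on $f$. Indeed, adding i.i.d.\ copies of a variable $V$ to a Poisson process of intensity $\nu e^{-\nu t}\dd t$ shifts the law of its maximum by $\nu^{-1}\log\E e^{\nu V}$. That maximum has exponential moments of every order less than $\nu$. Since $b<\nu_1<\dots<\nu_R$, induction from the leaves proves \eqref{eq:cascade}.

Let $g_1,\dots,g_n$ be further independent standard Gaussians. On pairs $(\sigma,\omega)$ with $\sigma\in\Sigma_1$, consider
\[
\mathsf X=b\{H_n(\sigma)+Y(\omega)\},\qquad
\mathsf X'=b\sum_i\sigma_i\{\sqrt{q_0}\,g_i+\varepsilon_i(\omega)\}.
\]
Take two labellings with inner product $n\varrho$ and two paths that agree exactly up to depth $l$. The increments of $\mathsf X$ and $\mathsf X'$ have variances $nb^2(2-\varrho^2-q_l^2)$ and $nb^2(2-2\varrho q_l)$. The second exceeds the first by $nb^2(\varrho-q_l)^2\ge0$. Apply Lemma~\ref{lem:slepian} conditionally on the weights $e^{bt_\omega}$, and then average over them.

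For $f=Y$ we have $f_0=\frac{np}2\int\gamma(s)(1-p^2s)\dd s$, and $\Var Y\le n(1-q_0)$. The side of the comparison involving $\mathsf X$ is therefore at least
\begin{equation}\label{eq:lhs}
c_*\frac M2S_n\exp\left\{\frac{nbp}2\int\gamma-\frac{\Delta_n}2\int s\gamma(s)\dd s-\frac{nb^2(1-q_0)}2\right\}.
\end{equation}
For the other side, let $\mu$ be the $(m-1)$th largest of $g_2,\dots,g_n$, and put $x_i=\sqrt{q_0}(g_i-\mu)$. Since $\sum_i\sigma_i=0$,
\[
\frac{\mathsf X'}b\le x_1+\varepsilon_1(\omega)+\sum_{i\ge2}|x_i+\varepsilon_i(\omega)|=:f(\omega).
\]
Given $g$, the recursion for this $f$ splits over the coordinates and is a rescaling of \eqref{eq:rec}. Also $x_1+\sum_{i\ge2}|x_i|=\sqrt{q_0}\max_{\Sigma_1}\langle g,\sigma\rangle$. Thus
\[
f_0=\sqrt{q_0}\max_{\sigma\in\Sigma_1}\langle g,\sigma\rangle+\frac{np}2\int\gamma+p\sum_{i\ge2}e_\gamma(s_0,x_i/p).
\]
Using \eqref{eq:cascade}, \eqref{eq:lhs}, $\Var\mathsf X'=nb^2$ and $a=b\sqrt{q_0}$, we obtain
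\[
\frac M2S_n\le e^{\frac{\Delta_n}2\int s\gamma(s)\dd s}\;
\E\left[\max_{\sigma\in\Sigma_1}e^{a\langle g,\sigma\rangle-na^2/2}
\exp\Bigl\{bp\sum_{i\ge2}e_\gamma(s_0,x_i/p)\Bigr\}\right].
\]
Split the expectation according to the maximiser $\sigma$. The factor $e^{a\langle g,\sigma\rangle-na^2/2}$ changes the mean of $g$ to $a\sigma$. The event that $\sigma$ is the maximiser is then $\Gamma$ for the vertices $2,\dots,n$, and $|x_i|=ay_i/b$. The $M/2$ terms are equal, which proves \eqref{eq:converse}.
\end{proof}

\subsection{The local comparison}

In this subsection $n,b\to\infty$ with $b^2\le10\log n$, the integer $n$ is large, and $c,C$ denote universal positive constants. Since $\Phi(b)^n\ge e^{-np}$ and $np+K=o(n/b^2)$, for each fixed $c>0$ we have
\begin{equation}\label{eq:negl}
e^{-cn/b^2}=o\bigl(e^{-21K}\Phi(b)^n\bigr).
\end{equation}

Fix $\sigma\in\Sigma$ and a profile $v$. Let $\Prb_\sigma$ be the measure with density $z_\sigma$. For $F\subseteq[n]$, let $\sigma^F$ be $\sigma$ with the signs in $F$ reversed, and put $T_F=\frac12\log(z_\sigma/z_{\sigma^F})$. Call $F$ \emph{balanced} if $\sigma^F\in\Sigma$. Under $\Prb_\sigma$, the $T_F$ are jointly Gaussian with
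\begin{equation}\label{eq:T}
\E T_F=v(|F|),\qquad\Cov(T_F,T_{F'})=\tfrac12\{v(|F|)+v(|F'|)-v(|F\triangle F'|)\}.
\end{equation}
If $v$ is admissible, then $v(1)-2\lambda^2k\le v(k+1)-v(k)\le v(1)$. In particular,
\begin{equation}\label{eq:vlow}
kb^2/3\le v(k)\le kb^2\qquad(k\le n/2).
\end{equation}

The next lemma says that a labelling which no single exchange improves is very unlikely to have a distant near-tie, even on the scale $\Phi(b)^n$.

\begin{lemma}\label{lem:cluster}
Let $\mathcal S$ be the event that $T_F\ge0$ for all balanced $F$ of size two. There is a universal $C_0\ge1$ such that, for all large $n$ and all admissible $v$,
\[
\Prb_\sigma\bigl(\mathcal S,\ T_F\le1/n\text{ for some balanced $F$ with }C_0K<|F|\le n/2\bigr)\le e^{-20K}\Phi(b)^n .
\]
\end{lemma}

\begin{proof}
Write $k=|F|$. If $n/b^4\le k\le n/2$, then $\Prb_\sigma(T_F\le1/n)\le e^{-kb^2/8}$ by \eqref{eq:vlow}, and $\binom nk\le(eb^4)^k$. These sets contribute at most $e^{-cn/b^2}$, which is negligible by \eqref{eq:negl}. We may therefore assume $K\le k\le n/b^4$.

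\emph{Step 1: vertex scores.}
The variables $T_{\{u\}}$ have variance $v(1)$ and common covariance $v(1)-v(2)/2\in[0,\lambda^2]$. Put $\beta^2=v(2)/2$ and $X_u=T_{\{u\}}/\beta$. Jointly in distribution,
\[
X_u=b_1+\xi_u+c_1G,\qquad b-b^{-1}\le b_1\le b+n^{-1/2},\qquad0\le c_1\le2n^{-1/2},
\]
where $G$ and the $\xi_u$ are independent standard Gaussians.

Let $Q_F=\sum_{u\in F}X_u-T_F/\beta$. By \eqref{eq:T}, $\Cov(T_F,T_{\{u\}})$ lies in $[0,\lambda^2k]$ if $u\notin F$ and in $[v(1)-\lambda^2k,v(1)]$ if $u\in F$. Also $0\le kv(1)-v(k)\le\lambda^2k^2$. It follows that, for every $u$,
\begin{equation}\label{eq:Q}
0\le\E Q_F\le\frac{2bk^2}n,\qquad|\Cov(Q_F,X_u)|\le\frac{3k}n,\qquad\Var Q_F\le\frac{4k^2}n .
\end{equation}
Tilting the measure by $e^{xQ_F}$ thus moves the mean of each $X_u$ by at most $3|x|k/n$, and leaves the covariances unchanged.

Let $X_+$ and $X_-$ be the smallest scores in the two communities. Put $\zeta=(X_++X_-)/2$ and $\epsilon=\sqrt{K/n}$, so that $np\epsilon\le K$. By Lemma~\ref{lem:D}, $D_n(b+x)\le2n\Phi(b)^ne^{\varkappa x}$ for all real $x$, where $\varkappa=(\log D_n)'(b)\in[0,2np]$. Hence, for $l\ge0$,
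\begin{equation}\label{eq:zeta}
\Prb_\sigma(\zeta\ge-l\epsilon)\le\E D_n(b+n^{-1/2}+l\epsilon+c_1G)\le\Phi(b)^ne^{CK+2lK}.
\end{equation}

\emph{Step 2: stability bounds $\zeta$ from below.}
Suppose that $\mathcal S$ holds and $-(l+1)\epsilon\le\zeta<-l\epsilon$, where $l\ge0$ is an integer. The pair $F'$ of vertices attaining $X_+$ and $X_-$ then satisfies $Q_{F'}\le2\zeta\le-2l\epsilon$.

For a fixed pair, tilt by $e^{-xQ_{F'}}$ with $x=2\sqrt{nK}$. By \eqref{eq:Q}, the normalising constant is at most $e^{32K}$ and the scores move by at most $12\epsilon$. Using \eqref{eq:zeta},
\[
\Prb_\sigma\bigl(Q_{F'}\le-2l\epsilon,\ \zeta\ge-(l+1)\epsilon\bigr)
\le e^{-4lK+32K}\,\Prb_\sigma(\zeta\ge-(l+13)\epsilon)\le\Phi(b)^ne^{CK-2lK}.
\]
There are at most $n^2\le e^{2K}$ pairs. Summing over the pairs and over $l$ gives a universal $l_0$ with
\[
\Prb_\sigma(\mathcal S,\ \zeta<-l_0\epsilon)\le e^{-21K}\Phi(b)^n .
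\]

\emph{Step 3: counting near-ties.}
Suppose that $\zeta\ge-l_0\epsilon$. If $|X_+-X_-|>4b$, then all scores in one community exceed $2b-1$. This has probability at most $2^{1-m}+\Prb(c_1G>1)\le e^{-cn}$. Otherwise, round $(X_+-X_-)/2$ to a point $\mu$ of $\epsilon\mathbb Z\cap[-2b,2b]$. This grid has at most $n$ points, and
\[
Y_u:=X_u-\sigma_u\mu+(l_0+1)\epsilon\ge0\qquad\text{for all }u .
\]

Fix a grid point $\mu$ and a balanced $F$ of size $k$, and put $x=\sqrt{n/k}\ge b^2$. If $T_F\le1/n$, then $\sum_{u\in F}Y_u\le Q_F+1/n+(l_0+1)k\epsilon$. Since $xk\epsilon=\sqrt{kK}\le k$,
\begin{equation}\label{eq:chernoff}
\Prb_\sigma(T_F\le1/n,\ \min_uY_u\ge0)
\le e^{Ck}\,\E_\sigma\Bigl[e^{xQ_F}\prod_{u\in F}e^{-xY_u}\prod_{u=1}^n\1_{Y_u\ge0}\Bigr].
\end{equation}
By \eqref{eq:Q}, $\E_\sigma e^{xQ_F}\le e^{3k}$. After tilting by $e^{xQ_F}$, we may represent the $Y_u$ as independent $\mathcal N(a_u,1)$ variables given $G$, with
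\[
a_u=b_1-\sigma_u\mu+c_1G+t_u,\qquad|t_u|\le C\sqrt{k/n}\le Cb^{-2}.
\]
The remaining integrand is at most one, so the event $|c_1G|>1/b$ contributes at most $2e^{-n/(8b^2)}$.

On the complementary event, $a_u\le4b\le x/2$. A vertex in $F$ contributes
\[
\int_0^\infty e^{-xy}\phi(y-a_u)\dd y\le\frac{\phi(a_u)}{x-a_u}\le\frac{2\phi(a_u)}x,
\]
and a vertex outside $F$ contributes $\Phi(a_u)$. Pair vertices of opposite labels, inside $F$ and outside $F$ separately. Log-concavity of $\phi$ and $\Phi$ lets us replace $a_u$ by its average over the pair, in which $\mu$ cancels. These averages are at least $b-C/b$, so the product over $F$ is at most $(Cp/x)^k$. The product outside $F$ is at most
\[
\Phi(b)^{n-k}\exp\bigl\{2np\bigl(C\sqrt{k/n}+|c_1G|\bigr)\bigr\}.
\]
Its expectation is at most $\Phi(b)^ne^{Ck}$, because $N\le k$.

Sum \eqref{eq:chernoff} over the at most $n(en/k)^k$ choices of $(\mu,F)$, using $n\le e^k$. The total for size $k$ is at most
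\[
\Phi(b)^n\bigl(C\sqrt{N/k}\bigr)^k+(Cb^4)^{n/b^4}e^{-n/(8b^2)}.
\]
The second term is negligible by \eqref{eq:negl}, even after summing over $k$. For a large universal $C_0$, the first terms with $k>C_0K$ sum to at most $e^{-21K}\Phi(b)^n$. Adding the exceptional events proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $r=n/20$, so that $k_0\le r$ for large $n$. Let $B(\sigma,t)$ denote the closed Hamming ball in $\Sigma$. Call $\sigma$ a \emph{peak} of $z$ if it is the unique maximiser of $z$ on $B(\sigma,6r)$. Distinct peaks are more than $6r$ apart. For every channel used below, labellings at distance at most $n/2$ almost surely have distinct likelihoods, by \eqref{eq:vlow}. Define
\[
\Pi(v)=\frac1M\E\sum_{\sigma\text{ peak}}z_\sigma=\Prb_\sigma(\sigma\text{ is a peak}).
\]
A global maximiser is a peak, so $\Pi(v)\ge S(v)$.

If a profile is at least $kb^2/4$ for $k\le n/2$, a union bound gives
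\begin{equation}\label{eq:far}
\Prb_\sigma(T_F\le0\text{ for some $F$ with }r<|F|\le n/2)\le2^ne^{-rb^2/8}\le e^{-n}.
\end{equation}
In the graph, maximum likelihood succeeds if $T_F>0$ for all balanced $F$ with $0<|F|\le n/2$. Hence $S_n\ge\Pi(v_{\rm G})-e^{-n}$. It remains to compare $\Pi(v)$ with $\Pi(v_{\rm G})$.

Let $I=n^{10}$ and $v_i=(1-i/I)v+(i/I)v_{\rm G}$. These profiles are admissible. Fix $i<I$. Take independent likelihood ratios $z^0,z',z''$ with profiles $v_i-v/I$, $v/I$ and $v_{\rm G}/I$. Then $z^{\rm old}=z^0z'$ has profile $v_i$, and $z^{\rm new}=z^0z''$ has profile $v_{i+1}$. For $z\in\{z^{\rm old},z^{\rm new}\}$, put
\[
V(z)=\frac1M\E\sum_{\rho\text{ peak of }z^0}\ \max_{\tau\in B(\rho,k_0)}z_\tau .
\]
We establish three inequalities.

\emph{First, $\Pi(v_i)\le V(z^{\rm old})+e^{-20K}\Phi(b)^n+e^{-n}$.}
Call a peak $\sigma$ of $z^{\rm old}$ \emph{good} if $z^0_\tau<z^0_\sigma$ for all $\tau\in\Sigma$ with $k_0<d(\sigma,\tau)\le7r$. For a good peak, the maximiser $\rho$ of $z^0$ on $B(\sigma,7r)$ lies in $B(\sigma,k_0)$, and so it is a peak of $z^0$. The map $\sigma\mapsto\rho$ is injective because $2k_0\le6r$. Good peaks therefore contribute at most $V(z^{\rm old})$ to $\Pi(v_i)$.

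The other peaks contribute $\Prb^{\rm old}_\sigma(\sigma\text{ is a peak and is not good})$. Under this measure $T^{\rm old}_F=T^0_F+T'_F$, where $T'_F$ has mean and variance at most $n^{-8}$. So $\max_FT'_F\le1/n$ outside an event of probability $e^{-n}$. Off that event, a peak that is not good satisfies the event in Lemma~\ref{lem:cluster} for $v_i$. This proves the inequality.

\emph{Second, $V(z^{\rm old})\le V(z^{\rm new})$.}
Condition on $z^0$. Each ball $B(\rho,k_0)$ has diameter at most $2k_0$, and $v\le v_{\rm G}$ at these distances. Apply Lemma~\ref{lem:slepian} on each ball, with weights $z^0_\tau$.

\emph{Third, $V(z^{\rm new})\le\Pi(v_{i+1})+2e^{-n}$.}
For each peak $\rho$ of $z^0$, let $\sigma(\rho)$ maximise $z^{\rm new}$ on $B(\rho,3r)$. These balls are disjoint, so $\rho\mapsto\sigma(\rho)$ is injective. Call $\sigma$ \emph{isolated} if $z^0_\tau<z^0_\sigma$ and $z^{\rm new}_\tau<z^{\rm new}_\sigma$ for all $\tau\in\Sigma$ with $r<d(\sigma,\tau)\le6r$.

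If $\sigma=\sigma(\rho)$ is isolated, then $z^0_\rho\ge z^0_\sigma$ forces $d(\rho,\sigma)\le r$. Hence $B(\sigma,r)\subseteq B(\rho,3r)$, and $\sigma$ is a peak of $z^{\rm new}$. It follows that
\[
V(z^{\rm new})\le\Pi(v_{i+1})+\Prb^{\rm new}_\sigma(\sigma\text{ is not isolated}).
\]
The last probability is at most $2e^{-n}$, by \eqref{eq:far} applied to $z^0$ and to $z^{\rm new}$.

Sum the three inequalities over $i$. Since $I\le e^{10K}$, the accumulated error is at most $2e^{-10K}\Phi(b)^n$ by \eqref{eq:negl}. The proposition follows.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By passing to subsequences, we may assume that either $\Delta_n\to0$ or $\liminf\Delta_n>0$.

\medskip\noindent\emph{The case $\Delta_n\to0$.}
Proposition~\ref{prop:converse} and Lemma~\ref{lem:D} give $S_n\le(1+o(1))D_n(b)$. If $b^2\le10\log n$, apply Proposition~\ref{prop:local} to $v(k)=a^2k$ with $a^2=\lambda^2(n-2k_0)$. This profile is admissible because $\lambda^2k_0\to0$. Eventually $p\le n^{-1/3}$, and so
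\[
\log D_n(b)-\log D_n(a)\le nh(a)(b-a)=O(bpK)=O(\Delta_n+bp\log n)=o(1).
\]
Thus $S_n\sim D_n(b)$. In particular, $S_n\to1$ when $b^2=10\log n$. Both $S_n$ and $D_n(b)$ increase with $b$, the former by Lemma~\ref{lem:slepian}, so both tend to one for larger $b$ as well.

\medskip
From now on assume $\liminf\Delta_n>0$. Then eventually $b^2\le\log n$ and $p\ge n^{-0.35}$. Hence $K\sim N\to\infty$, and Lemma~\ref{lem:margins} applies.

\medskip\noindent\emph{Upper bound.}
Fix a nonzero $\gamma\in\cG$, with support ending at $s_0$. Proposition~\ref{prop:converse} applies for large $n$, and $b-a\sim bp^2s_0/2$. By Lemmas~\ref{lem:D} and \ref{lem:margins}(i),
\[
\log D_n^-(a)=\log D_n(b)-(s_0/2+o(1))\Delta_n .
\]
By Lemma~\ref{lem:kappa}, the function $e=e_\gamma(s_0,\cdot)$ is non-negative and bounded, with Gaussian decay. Each vertex therefore contributes at most $1+(1+o(1))\,bp\,e(ay_i/(bp))$ to the product in \eqref{eq:converse}. The vertex attaining $\mu$ contributes $1+o(1)$.

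Given $\mu$ with $|\mu|\le b^{-2}$, Lemma~\ref{lem:margins}(iii) and dominated convergence bound the conditional expectation of the product by
\[
\exp\left\{\Delta_n\Bigl(\int_0^\infty e(x)\dd x+o(1)\Bigr)\right\}.
\]
For $b^{-2}<|\mu|\le a$ it is at most $\exp\{O(nbp^2)\}$, and for $|\mu|>a$ it is at most $\exp\{O(nbp)\}$. By Lemma~\ref{lem:margins}(ii), these last two ranges contribute $o(1)$. In view of \eqref{eq:P},
\[
\log S_n\le\log D_n(b)-(\cP(\gamma)-o(1))\Delta_n .
\]
Taking the supremum over $\gamma$ gives $\limsup\Delta_n^{-1}\log(S_n/D_n(b))\le-\kappa$.

\medskip\noindent\emph{Lower bound: changing the channel.}
Fix $w>0$. From here on, error terms may depend on $w$. Put
\[
\ell=2wN,\qquad\ell'=\frac{4k_0^2}\ell,\qquad a^2=\lambda^2(n-\ell-\ell'),\qquad
v_{\rm H}(k)=\frac{\lambda^2\ell^2}2\bigl(1-e^{-2k/\ell}\bigr).
\]
The kernel $\lambda^2\ell^2e^{-2d(\sigma,\tau)/\ell}$ is a product of positive semidefinite kernels over the coordinates, so $v_{\rm H}$ is a profile. It satisfies $-2\lambda^2\le v_{\rm H}''\le0$ and
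\begin{equation}\label{eq:vH}
\ell k-k^2\le\lambda^{-2}v_{\rm H}(k)\le\ell k-k^2+k^3/\ell .
\end{equation}
Consequently $v(k)=a^2k+v_{\rm H}(k)$ is at most $v_{\rm G}(k)$ for $k\le2k_0$. It is admissible because $\lambda^2(\ell'+1)\to0$. Moreover, $\ell'\sim2C_0^2N/w$, so Lemma~\ref{lem:margins}(i) gives
\begin{equation}\label{eq:Da}
\log D_n(a)=\log D_n(b)-\bigl(w+C_0^2/w+o(1)\bigr)\Delta_n .
\end{equation}

Write the likelihood ratio of $v$ as the product of the decoupled one and an independent $z^{\rm H}$ with profile $v_{\rm H}$. Split $S(v)$ according to the maximiser $\sigma$ of the decoupled likelihood, and change the measure of the decoupled observations only. As the sets $F$ below are balanced, the threshold $\mu$ cancels from their likelihood ratios, and
\begin{equation}\label{eq:Sv}
S(v)=D_n(a)\,\E\Bigl[\max_{F\text{ balanced}}\exp\Bigl\{-2a\sum_{i\in F}y_i\Bigr\}z^{\rm H}_{\sigma^F}\Bigm|\Gamma\Bigr].
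\end{equation}
Here the margins are those of Definition~\ref{def:dec} with $m'=m$, and $z^{\rm H}$ is independent of them.

\medskip\noindent\emph{Lower bound: extracting the spin glass.}
Given $\Gamma$ and $\mu$ with $|\mu|\le b^{-2}$, the number of margins in $(0,wp]$ in each community is binomial with mean $(1+o(1))wN/2$. So there are deterministic even integers $j\sim wN$ such that, with conditional probability $1-o(1)$ given $\Gamma$, we have $|\mu|\le b^{-2}$ and both counts are at least $j/2$.

Condition on this event, on $\mu$ and the vertex attaining it, and on which margins lie in $(0,wp]$. Let $\mathcal I$ consist of the first $j/2$ such vertices of each community, in the order of their indices. The variables $x_i=y_i/p$, $i\in\mathcal I$, are then independent, with densities $(1+o(1))/w$ uniformly on $(0,w]$.

Restrict \eqref{eq:Sv} to $F\subseteq\mathcal I$, and encode $F$ by $\eta\in\{\pm1\}^{\mathcal I}$, with $\eta_i=-1$ exactly on $F$. Balance means $\sum_{i\in\mathcal I}\sigma_i\eta_i=0$. Let $g_i$ and $J_{ii'}$ be new independent standard Gaussians. The process
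\[
\lambda\sqrt{\ell-j}\sum_{i\in\mathcal I}g_i\eta_i+\lambda\sum_{i<i'}J_{ii'}\eta_i\eta_{i'}
\]
has increments of variance $4\lambda^2(\ell k-k^2)$ at distance $k$. By \eqref{eq:vH}, this is at most $4v_{\rm H}(k)$. The process itself has variance at most $\lambda^2\ell^2=4w^2bp\,\Delta_n=o(\Delta_n)$.

Apply Lemma~\ref{lem:slepian} given the margins, and then Jensen's inequality. Since $a\le b$ and $\lambda=bp/\sqrt N$, the conditional expectation of the maximum in \eqref{eq:Sv} is at least $\exp\{bp\,\mathcal E-o(\Delta_n)\}$, where
\[
\mathcal E=\E\max_{\eta:\,\sum\sigma_i\eta_i=0}
\left\{\sum_ix_i(\eta_i-1)+\sqrt{\frac{\ell-j}N}\sum_ig_i\eta_i+\frac1{\sqrt N}\sum_{i<i'}J_{ii'}\eta_i\eta_{i'}\right\}.
\]

We make three changes to $\mathcal E$, each costing $o(j)$ uniformly in the conditioning. Regard $J$ as a symmetric matrix with zero diagonal, and recall that $\E\|J\|_{\rm op}^2=O(j)$.
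\begin{itemize}
\item Replace the $x_i$ by i.i.d.\ uniform variables on $(0,w]$. The quantile coupling moves each by $o(1)$.
\item Replace the two Gaussian coefficients by $\sqrt w$ and $\sqrt{w/j}$. Each changes by a factor $1+o(1)$, and the expected largest absolute value of each Gaussian term is $O(j)$.
\item Remove the constraint. The unconstrained maximiser $\widehat\eta$ is now exchangeable and $\sum_{\mathcal I}\sigma_i=0$, so $\E(\sum_i\sigma_i\widehat\eta_i)^2=j(1-\E\widehat\eta_i\widehat\eta_{i'})\le2j$ for $i\ne i'$. Reversing $q=\frac12|\sum_i\sigma_i\widehat\eta_i|$ signs restores balance. This changes the objective by $O\bigl(\sqrt q\,(\|x\|_2+\|g\|_2+\|J\|_{\rm op})\bigr)$, which has expectation $O(j^{3/4})$.
\end{itemize}
The objective has become $\mathcal H_j(\eta)-\sum_ix_i$, with the fields $f_i=x_i+\sqrt w\,g_i$ in Theorem~\ref{thm:parisi}. If $\gamma$ vanishes on $(w,\infty)$, then $\E\Psi_\gamma(w,x+\sqrt wG)=\Psi_\gamma(2w,x)$. Using \eqref{eq:gs}, $j\sim wN$ and then Lemma~\ref{lem:kappa}, we get
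\[
\liminf\frac{\mathcal E}N\ge\inf_\gamma\left\{\int_0^we_\gamma(2w,x)\dd x+\frac12\int_0^ws\gamma(s)\dd s\right\}
\ge w-\kappa-\epsilon_w,
\]
where
\[
\epsilon_w=\int_w^\infty e_0(2w,x)\dd x=2w\int_{\sqrt{w/2}}^\infty e_0(1,x)\dd x .
\]

Combine this with \eqref{eq:Da}, \eqref{eq:Sv} and $bpN=\Delta_n$. The terms $w\Delta_n$ cancel, leaving
\[
\log S(v)\ge\log D_n(b)-\bigl(\kappa+\epsilon_w+C_0^2/w+o(1)\bigr)\Delta_n .
\]
Since $\Delta_n=o(K)$ and $D_n(b)\ge\Phi(b)^n$, the error in Proposition~\ref{prop:local} is $o(S(v))$. The same lower bound therefore holds for $\log S_n$. Finally, $\epsilon_w\to0$ as $w\to\infty$, so $\liminf\Delta_n^{-1}\log(S_n/D_n(b))\ge-\kappa$.
\end{proof}

\end{document}
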